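\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\begin{center}
{\large\bf Finite-time consensus values of monotone nonlinear protocols and Beurling--Carleson entropy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the protocol $\dot x=-Lg(x)$, where $L$ is the Laplacian of a weighted directed graph with a spanning tree and $g$ is strictly increasing, possibly with jumps. We ask which sets of consensus values a single $g$ can reach in finite time, and how fast. Let the states lie in $[0,1]$, let $g$ increase by at most one there, and let $E\subset[0,1]$ be compact. We prove that the settling time can be made bounded over all consensus values in $E$ if and only if $E$ is a Beurling--Carleson set, that is, a null set whose gap lengths have finite entropy $H$. On a fixed graph, as $H\to\infty$, the optimal worst-case time lies between $(1-o(1))H/\Lambda$ and $(1+o(1))H/\lambda$, where $\lambda$ and $\Lambda$ are the least and the greatest real part of a nonzero eigenvalue of $L$. The upper bound is asymptotically exact for complete graphs with equal weights and for acyclic networks. On a strongly connected graph, the possible sets of finite-time consensus values are exactly the countable unions of Beurling--Carleson sets, and each is realized by a continuous $g$.

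\bigskip
{\bf Key words:} multiagent systems, finite-time consensus, discontinuous protocol, settling time, Beurling--Carleson set
\end{abstract}

\section{Introduction}

A consensus protocol is a local rule that drives a network of agents to a common state. Linear time-invariant protocols in continuous time reach that state only in the limit, and nonlinear protocols have been designed to finish in finite time. Many of them apply a singular function to differences of states. For instance, Cort\'es (2006) proved finite-time convergence of
\[
\dot x_i=\operatorname{sign}\Big(\sum_{j\in\mathcal N_i}(x_j-x_i)\Big)
\]
on connected undirected graphs. Such a rule commutes with translations, so its settling time does not depend on where the agents meet.

The situation changes when each agent broadcasts a function $g(x_i)$ of its own state and the signals are combined linearly:
\begin{equation}\label{sys}
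\dot x_i=\sum_{j\ne i}w_{ij}\,[g(x_j)-g(x_i)],\qquad i=1,\dots,n.
\end{equation}
Liu, Lu, \& Chen (2013) analyzed \eqref{sys} for strictly increasing $g$ with locally finitely many jumps. They showed that consensus is equivalent to the existence of a spanning tree and identified the consensus value. On strongly connected graphs they obtained finite-time convergence whenever this value is a jump point of $g$. For quantizers $g$, finite-time convergence up to the quantizer precision was studied by Ceragioli, De Persis, \& Frasca (2011) and Frasca (2012). Wei, Yi, Sandberg, \& Johansson (2016) treated asymptotic convergence for general increasing nonlinearities.

These results give exact agreement in finite time on a discrete set of consensus values. But $g$ must be chosen before the consensus value is known. This raises the question of this paper: {\em for which sets of consensus values can one function $g$ give finite-time convergence, and what is the least time that it can guarantee?}

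The answer involves a class of sets from complex analysis. A compact null set $E\subset[0,1]$ whose gaps have lengths $\ell_j$ is a Beurling--Carleson set if
\[
H(E)=\sum_j\ell_j\log\frac1{\ell_j}<\infty .
\]
On the circle, such sets are the boundary zero sets of H\"older continuous analytic functions (Beurling, 1940; Carleson, 1952). Theorem \ref{thmTime} shows that, on every graph with a spanning tree, they are exactly the compact sets on which the settling time can be made bounded. For signals of unit range, it also shows that the optimal time is proportional to $H(E)$ when $H(E)$ is large, with a factor bounded on both sides by the spectrum of the graph. Theorem \ref{thmSets} drops the uniform bound and determines all possible sets of finite-time consensus values on strongly connected graphs.

Several ingredients have earlier sources. For a single value $c$, we use a test based on the integral $\int_0dr/\mu[c-r,c+r]$, where $\mu=dg$. Tests of this type are classical for scalar equations (Haimo, 1986) and for nonlinear diffusion (D\'\i az \& D\'\i az, 1979), and our version starts from the Lyapunov function of Liu, Lu, \& Chen (2013). Ivrii \& Nicolau (2022, Theorem 3.6) proved that this integral is finite $\mu$-almost everywhere if $\mu$ is carried by countably many Beurling--Carleson sets. We use the same kind of Fubini argument. The supremum of the integral over $c$ is a majorizing measure functional (Bednorz, 2006), and the passage from averaged to uniform bounds follows an idea of Fernique (see Talagrand, 2021). To obtain the spectral constants, we show that $g$ is almost affine at most scales. This uses a telescoping sum of logarithms familiar from the theory of weights (Fefferman, Kenig, \& Pipher, 1991).

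Section \ref{secPre} collects definitions and basic estimates. Section \ref{secMain} states the results for fixed and switching topologies. Section \ref{secApp} applies them to particular sets, and Section \ref{secCon} concludes. The two theorems are proved in the appendices.

\section{Preliminaries}\label{secPre}

We write $\|\cdot\|$ for the maximum norm and $|A|$ or $\Leb(A)$ for Lebesgue measure. Put $B(c,r)=[c-r,c+r]$ and $A^r=\bigcup_{c\in A}B(c,r)$. Intervals may be open, closed, half-open or single points. Logarithms are natural.

\subsection{Graphs and matrices}

Let $n\ge2$. The Laplacian $L=[l_{ij}]$ has entries $l_{ij}=-w_{ij}\le0$ for $i\ne j$ and zero row sums. There is an edge from $j$ to $i$ if $w_{ij}>0$. Put $d=\max_il_{ii}$. Except in Section \ref{secSw}, the graph is assumed to have a spanning tree.

Let $S_1$ be the set of roots and $S_2$ the set of the other vertices. The roots induce a strongly connected graph and receive no edge from $S_2$. The probability vector $\xi$ with $\xi^\top L=0$ is positive on $S_1$ and zero on $S_2$. If $S_2\neq\emptyset$, the block $L_2$ of $L$ indexed by $S_2$ is a nonsingular M-matrix. Hence $L_2^{-1}\ge0$ entrywise, and $PL_2+L_2^\top P$ is positive definite for some positive diagonal matrix $P$ (Berman \& Plemmons, 1994, Chapter 6, Theorem 2.3).

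The eigenvalues of $L$ on the invariant subspace $\xi^\perp$ are its nonzero eigenvalues. Their least and greatest real parts are denoted by $\lambda$ and $\Lambda$, so $0<\lambda\le\Lambda$.

\subsection{Solutions and settling times}

Let $\mathcal M$ be the class of all strictly increasing functions $g:\R\to\R$, and let $\mu_g$ be the Stieltjes measure of $g$. As in Liu, Lu, \& Chen (2013), a solution of \eqref{sys} is a locally absolutely continuous function such that
\[
\dot x=-L\gamma,\qquad \gamma_i(t)\in[g(x_i(t)^-),g(x_i(t)^+)]\quad\text{for a.e. }t.
\]
The number $c=\xi^\top x(t)$ is constant. It is the only value on which the agents can agree, and we call it the {\em consensus value}. Put
\[
M=\max_ix_i,\qquad m=\min_ix_i,\qquad R=\|x-c\one\|.
\]
The {\em settling time} is $T=\inf\{t:R(t)=0\}\in[0,\infty]$. A solution is {\em nontrivial} if $M(0)>m(0)$. Multiplying $g$ by $b>0$ divides all settling times by $b$.

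\begin{lemma}\label{lemBasic}
From every initial value there is a solution on $[0,\infty)$. Along any solution, $M$, $-m$ and $R$ are nonincreasing. If $g$ is continuous, the solution is unique.
\end{lemma}
\begin{proof}
The right-hand side is upper semicontinuous with nonempty compact convex values, so local solutions exist (Filippov, 1988). For a.e. $t$, every $i$ with $x_i=M$ satisfies $\dot x_i=\dot M$. One of these indices maximizes $\gamma_i$ over all agents, so $\dot M\le0$. Likewise $\dot m\ge0$. Thus solutions are bounded and global.

Let $g$ be continuous and let $x,y$ be solutions with $x(0)=y(0)$. With $h_i=|g(x_i)-g(y_i)|$, monotonicity gives $\frac{d}{dt}|x_i-y_i|\le-(Lh)_i$ a.e. Summing with weights $\xi_i$ shows that $x=y$ on $S_1$. Summing over $S_2$ with the positive weights $\one^\top L_2^{-1}$ then shows that $x=y$ on $S_2$.
\end{proof}

\begin{lemma}\label{lemSmooth}
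If the graph is strongly connected or $g$ is continuous, then
\[
\omega(t):=\mu_g\big((m(t),M(t))\big)\le KR(0)/t\qquad(t>0),
\]
where $K$ depends only on $L$.
\end{lemma}
\begin{proof}
Let $\rho=R(0)>0$. Suppose that, on $[s,\infty)$, a function $z\ge0$ is nonincreasing and an absolutely continuous function $V$ satisfies $0\le V\le\rho z$ and $\dot V\le-\kappa z^2$. Then $\dot V\le-\kappa V^2/\rho^2$, so $\kappa t\,z(s+2t)^2\le V(s+t)\le\rho^2/(\kappa t)$. Therefore
\begin{equation}\label{decay}
z(s+2t)\le\rho/(\kappa t).
\end{equation}

For a strongly connected graph, take $z=\omega$ and
\[
V=\sum_i\xi_i\int_c^{x_i}[g(u)-g(c)]\,du .
\]
Unless $x=c\one$, we have $m<c<M$. Hence $0\le V\le\rho\omega$. The chain rule for convex functions and $\xi^\top L=0$ give
\[
\dot V=-\tfrac12\sum_{i\ne j}\xi_iw_{ij}(\gamma_i-\gamma_j)^2\le-\kappa(\max_i\gamma_i-\min_i\gamma_i)^2\le-\kappa\omega^2,
\]
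with $\kappa=\kappa(L)>0$. So \eqref{decay} applies.

Now let $g$ be continuous and $S_2\ne\emptyset$, and fix $t>0$. By the first case, every root satisfies $|g(x_i)-g(c)|\le\theta:=K_1\rho/t$ from time $t$ on, where $K_1=K_1(L)$. This is trivial if there is only one root. Put $z_i=(g(x_i)-g(c)-\theta)_+$ and $z=\max_iz_i$, which is nonincreasing. Normalize $P=\operatorname{diag}(p_i)$ to have trace one, and let
\[
V=\sum_{i\in S_2}p_i\int_c^{x_i}(g(u)-g(c)-\theta)_+\,du\le\rho z .
\]
If $z_i>0$, then $\dot x_i\le\sum_{j\ne i}w_{ij}(z_j-z_i)$. After time $t$ we have $z_j=0$ on $S_1$, so
\[
\dot V\le-\sum_{i,j\in S_2}p_il_{ij}z_iz_j\le-\kappa z^2
\]
for some $\kappa=\kappa(L)>0$. By \eqref{decay}, $g(M(3t))-g(c)\le\theta+\rho/(\kappa t)$. The bound for $g(c)-g(m(3t))$ is symmetric.
\end{proof}

For a measure $\mu$, write $\psi_\mu(c,r)=\min\{\mu[c-r,c],\,\mu[c,c+r]\}$.

\begin{lemma}\label{lemTest}
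Let $g\in\mathcal M$ and $\mu=\mu_g$. Every solution with consensus value $c$ has the following properties.
\begin{itemize}
\item[(i)] $T\ge d^{-1}\int_0^{R(0)}dr/\mu(B(c,r))$.
\item[(ii)] If $g$ is continuous, the time spent in $\{r'<R\le r\}$ is at most $Kr/\psi_\mu(c,r')$ for $0<r'<r$, and $T\le4K\int_0^{R(0)}dr/\psi_\mu(c,r)$.
\item[(iii)] If the graph is strongly connected, then $T\le K'\int_0^{R(0)}dr/\mu(B(c,r))$, where $K'$ depends only on $L$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), integrate $-\dot R\le d\,\mu(B(c,R))$. For (ii), note that $R>r'$ implies $\omega\ge\psi_\mu(c,r')$, and apply Lemma \ref{lemSmooth} from the first time at which $R\le r$. Then sum over $r=2^{-k}R(0)$, $r'=r/2$, using $r/\psi_\mu(c,r/2)\le4\int_{r/4}^{r/2}du/\psi_\mu(c,u)$.

For (iii), let $\xi_*=\min_i\xi_i$. Since $\xi^\top x=c$, both $M-c$ and $c-m$ are at least $\xi_*R$. So $R>r'$ implies $\omega\ge\mu(B(c,\xi_*r'))$, and the same summation applies.
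\end{proof}

\subsection{Entropy and measures}

\begin{definition}
For a nonempty compact set $E\subset[0,1]$, let $\ell_j$ be the lengths of the components of $[0,1]\setminus E$. Put $H(E)=\sum_j\ell_j\log(1/\ell_j)$ if $|E|=0$, and $H(E)=\infty$ otherwise. A {\bf Beurling--Carleson set} is an affine image of a set with $H(E)<\infty$.
\end{definition}

The next lemma is standard; compare Ivrii \& Nicolau (2022, Lemma 3.1).

\begin{lemma}\label{lemEnt}
Let $q>1$ and $\alpha>0$. Both $\sum_{k\ge0}|E^{\alpha q^{-k}}|$ and $\sum_{k\ge0}|E^{\alpha q^{-k}}\cap[0,1]|$ equal $H(E)/\log q+O(1)$, with an error bounded in terms of $q$ and $\alpha$.
\end{lemma}
\begin{proof}
The two sums differ by at most $\sum_k2\alpha q^{-k}$. A point $s\in[0,1]$ lies in $\log(1/\dist(s,E))/\log q+O(1)$ of the sets $E^{\alpha q^{-k}}$. The integral of $\log(1/\dist(s,E))$ over a gap of length $\ell$ is $\ell\log(1/\ell)+O(\ell)$.
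\end{proof}

Thus a nonempty compact set $E\subset\R$ is a Beurling--Carleson set if and only if $\sum_k|E^{2^{-k}}|<\infty$. In particular, the property passes to nonempty closed subsets.

Let $\mathcal P(E)$ be the compact space of probability measures on $E$ with the weak topology. We use the following form of the Knaster--Kuratowski--Mazurkiewicz theorem.

\begin{lemma}[Fan, 1961]\label{lemKKM}
Let $\mathcal C_c$, $c\in E$, be closed subsets of $\mathcal P(E)$. Suppose that every finitely supported $\nu\in\mathcal P(E)$ belongs to $\mathcal C_c$ for some $c$ in its support. Then $\bigcap_{c\in E}\mathcal C_c\ne\emptyset$.
\end{lemma}

\section{Finite-time consensus analysis}\label{secMain}

\subsection{Networks with fixed topology}

For $c\in[0,1]$, let $\tau_g(c)$ be the supremum of $T$ over all solutions with $x(0)\in[0,1]^n$ and consensus value $c$. The best time that signals of unit range can guarantee on $E$ is
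\[
T_L^*(E)=\inf\Big\{\sup_{c\in E}\tau_g(c):\ g\in\mathcal M,\ \mu_g[0,1]\le1\Big\}.
\]

\begin{theorem}\label{thmTime}
Let the graph of $L$ have a spanning tree, and let $0<\eps<1$. There is a constant $C=C(L,\eps)$ such that every nonempty compact set $E\subset[0,1]$ satisfies
\[
(1-\eps)\frac{H(E)}{\Lambda}-C\ \le\ T_L^*(E)\ \le\ (1+\eps)\frac{H(E)}{\lambda}+C .
\]
In particular, $T_L^*(E)<\infty$ if and only if $E$ is a Beurling--Carleson set. In that case the upper bound is achieved by a locally absolutely continuous $g$. Its derivative is bounded below by a positive constant, and is bounded above outside every neighborhood of $E$.
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{appA}.

\begin{corollary}\label{corSharp}
Let the graph have a spanning tree. Suppose that $\lambda=\Lambda$, or that some vertex $i$ lying on no directed cycle has $l_{ii}=\lambda$. Then, over Beurling--Carleson sets $E\subset[0,1]$,
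\[
T_L^*(E)=(1+o(1))\,H(E)/\lambda\qquad\text{as }H(E)\to\infty .
\]
\end{corollary}
\begin{proof}
Only the lower bound in the second case needs proof. The vertex $i$ is not a root. Start it at distance $\min\{c,1-c\}$ from $c$, and start all other agents at $c$. The vertices other than $i$ that have a path to $i$ form an autonomous subsystem, so they stay at $c$. Hence $\dot x_i=\lambda(\bar\gamma-\gamma_i)$ with $\bar\gamma\in[g(c^-),g(c^+)]$. Thus $(c,x_i)$ solves a two-agent system whose only nonzero eigenvalue is $\lambda$. Apply inequality \eqref{lower} of Appendix \ref{appA} to that system.
\end{proof}

\begin{remark}
The corollary covers complete graphs with equal weights and the double-star network of Liu, Lu, \& Chen (2013). It also covers all acyclic networks with a spanning tree, since their Laplacians are triangular after renumbering. The lower bound allows arbitrary jumps, whereas the upper bound uses none. On these graphs, therefore, discontinuities give no gain in the leading term.
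\end{remark}

We next ask for finite-time convergence without a uniform bound. Put
\[
W_g(c)=\int_0^1\frac{dr}{\mu_g(B(c,r))},\qquad F(g)=\{c\in\R:W_g(c)<\infty\}.
\]
By Lemma \ref{lemTest}, a nontrivial solution can settle in finite time only if $c\in F(g)$. On a strongly connected graph this condition is also sufficient, so there $F(g)$ is exactly the set of finite-time consensus values.

\begin{theorem}\label{thmSets}
\begin{itemize}
\item[(i)] For every $g\in\mathcal M$, the set $F(g)$ is a countable (possibly empty) union of Beurling--Carleson sets.
\item[(ii)] Let $F\subset\R$ be any such union. There is a continuous $g$ with $\mu_g\ge\Leb$ such that $F(g)=F$ and
\begin{equation}\label{oneside}
\int_0^1\frac{dr}{\psi_{\mu_g}(c,r)}<\infty\qquad\text{for all }c\in F .
\end{equation}
For this $g$, on every graph with a spanning tree, a nontrivial solution settles in finite time if and only if its consensus value lies in $F$.
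\end{itemize}
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{appB}.

\subsection{Networks with switching topologies}\label{secSw}

Let the weights be $w^k_{ij}$ on $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$ and $t_k\to\infty$. The scrambling coefficient of the $k$-th graph is
\[
\eta_k=\min_{i\ne j}\Big(w^k_{ij}+w^k_{ji}+\sum_{l\ne i,j}\min\{w^k_{il},w^k_{jl}\}\Big).
\]

\begin{corollary}
Let $F$ and $g$ be as in Theorem \ref{thmSets}(ii), and suppose that $\sum_k\eta_k(t_{k+1}-t_k)=\infty$. Then every nontrivial solution converges to some $c\one$, and it arrives in finite time if and only if $c\in F$.
\end{corollary}
\begin{proof}
The functions $M$ and $-m$ are still nonincreasing. Put $D=M-m$, and let $i$ and $j$ attain $M$ and $m$. As in Liu, Lu, \& Chen (2013), for a.e. $t\in[t_k,t_{k+1})$,
\[
\dot D=-\sum_{l\ne i}w^k_{il}[g(M)-g(x_l)]-\sum_{l\ne j}w^k_{jl}[g(x_l)-g(m)]\le-\eta_k[g(M)-g(m)].
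\]
Since $g(M)-g(m)\ge D$, the intervals $[m,M]$ shrink to a point $c$. Also $g(M)-g(m)\ge\psi_{\mu_g}(c,D/2)$. If $D$ never vanishes, it follows that $\int_0^{D(0)}dr/\psi_{\mu_g}(c,r/2)=\infty$, so $c\notin F$ by \eqref{oneside}. If $D$ vanishes at a finite time, only finitely many graphs have been used by then. The proof of Lemma \ref{lemTest}(i) then gives $c\in F(g)=F$.
\end{proof}

The divergence hypothesis holds almost surely under the assumptions of Theorem 2 of Liu, Lu, \& Chen (2013), and in particular in their generalized blinking model.

\section{Applications to particular sets of consensus values}\label{secApp}

Fix a graph with a spanning tree.

\begin{example}
The grid $E=\{0,1/N,\dots,1\}$ has $H(E)=\log N$. On the graphs of Corollary \ref{corSharp}, the optimal time for exact agreement on this grid is therefore $(1+o(1))\lambda^{-1}\log N$. To leading order, this equals the time that the linear protocol $g(s)=s$ needs to reach accuracy $1/N$.
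\end{example}

\begin{example}
The middle-thirds Cantor set has $H=3\log3$, so one protocol reaches all of its points in bounded time. The countable set $\{0\}\cup\{1/\log j:j\ge3\}$ has gaps of order $1/(j\log^2j)$, so its entropy is infinite. One protocol can reach each of its points in finite time, but no $g\in\mathcal M$ does so in bounded time.
\end{example}

\begin{example}
For a set $A$ of positive integers, let
\[
E_A=\Big\{\sum_{k\ge1,\,k\notin A}e_k2^{-k}:e_k\in\{0,1\}\Big\}.
\]
The measure $|E_A^{2^{-k}}|$ is comparable to $2^{-\#(A\cap[1,k])}$. If $A$ is the set of squares, these numbers are summable, so $T_L^*(E_A)<\infty$.

If $A$ is the set of powers of two, they are comparable to $1/k$. This remains true after finitely many digits are fixed, so no Beurling--Carleson set contains a nonempty relatively open subset of $E_A$. By Baire's theorem, countably many such sets cannot cover $E_A$. Although $E_A$ is a null set, every $g\in\mathcal M$ therefore has a consensus value in $E_A$ that no nontrivial solution reaches in finite time.
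\end{example}

\section{Conclusion}\label{secCon}

For the protocol \eqref{sys} with strictly increasing $g$, the entropy of the gaps decides whether a compact set of consensus values can be reached in bounded time. It also determines the order of the optimal time when the entropy is large. On strongly connected graphs, the sets of finite-time consensus values are the countable unions of Beurling--Carleson sets. For the graphs of Corollary \ref{corSharp}, the optimal time per unit of entropy tends to $1/\lambda$. For other graphs we have placed it asymptotically between $1/\Lambda$ and $1/\lambda$, and we have not determined its exact value.

\bigskip
\noindent{\bf\Large References}
\begin{description}
\item Bednorz, W. (2006). A theorem on majorizing measures, {\it Annals of Probability}, 34, 1771--1781.
\item Berman, A., \& Plemmons, R. (1994). Nonnegative matrices in the mathematical sciences, Philadelphia: SIAM.
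\item Beurling, A. (1940). Ensembles exceptionnels, {\it Acta Mathematica}, 72, 1--13.
\item Carleson, L. (1952). Sets of uniqueness for functions regular in the unit circle, {\it Acta Mathematica}, 87, 325--345.
\item Ceragioli, F., De Persis, C., \& Frasca, P. (2011). Discontinuities and hysteresis in quantized average consensus, {\it Automatica}, 47, 1916--1928.
\item Cort\'es, J. (2006). Finite-time convergent gradient flows with applications to network consensus, {\it Automatica}, 42, 1993--2000.
\item D\'\i az, G., \& D\'\i az, J. I. (1979). Finite extinction time for a class of non-linear parabolic equations, {\it Communications in Partial Differential Equations}, 4, 1213--1231.
\item Fan, K. (1961). A generalization of Tychonoff's fixed point theorem, {\it Mathematische Annalen}, 142, 305--310.
\item Fefferman, R., Kenig, C., \& Pipher, J. (1991). The theory of weights and the Dirichlet problem for elliptic equations, {\it Annals of Mathematics}, 134, 65--124.
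\item Filippov, A. (1988). Differential equations with discontinuous righthand sides, Kluwer.
\item Frasca, P. (2012). Continuous-time quantized consensus: convergence of Krasovskii solutions, {\it Systems \& Control Letters}, 61, 273--278.
\item Haimo, V. (1986). Finite time controllers, {\it SIAM Journal on Control and Optimization}, 24, 760--770.
\item Ivrii, O., \& Nicolau, A. (2022). Beurling--Carleson sets, inner functions and a semi-linear equation, arXiv:2210.01270.
\item Liu, B., Lu, W., \& Chen, T. (2013). Consensus in continuous-time multi-agent systems under discontinuous nonlinear protocols, arXiv:1311.5956.
\item Talagrand, M. (2021). Upper and lower bounds for stochastic processes, 2nd ed., Springer.
\item Wei, J., Yi, X., Sandberg, H., \& Johansson, K. H. (2016). Nonlinear consensus protocols with applications to quantized systems, arXiv:1604.03592.
\end{description}

\appendix
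\section{Proof of Theorem \ref{thmTime}}\label{appA}

It suffices to take $\eps\le1/4$ and to prove the bounds with factors $1\pm O(\eps)$. Throughout, $C$ denotes constants that depend only on $L$ and $\eps$. We first time the passage through one scale at which $g$ is almost affine.

\begin{lemma}\label{lemCross}
There are an integer $q\ge2$ and a number $\beta\in(0,\eps]$, depending only on $L$ and $\eps$, with the following property. Let $a>0$ and $0\le a'\le a$, and suppose that
\[
\big|\mu_g(I)-a'|I|\big|\le\beta ar\qquad\text{for all intervals }I\subset B(c,r).
\]
For a solution with consensus value $c$ and $R(0)=r$, let $\theta$ be the first time at which $R=r/q$. Then
\[
\theta\ge\frac{(1-\eps)\log q}{\Lambda a},\qquad\text{and}\qquad\theta\le\frac{(1+\eps)\log q}{\lambda a}\quad\text{if }a'=a .
\]
\end{lemma}
\begin{proof}
Put $y=x-c\one\in\xi^\perp$. The hypothesis gives $\gamma=b\one+a'y+e$, where $b$ is constant and $\|e\|\le\beta ar$. Since $e^{-tL}$ is a stochastic matrix and $\|L\|=2d$,
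\begin{equation}\label{duh}
\|y(t)-e^{-a'tL}y(0)\|\le2d\beta art .
\end{equation}
For $v\in\xi^\perp$ and $t\ge0$ we have
\[
C^{-1}e^{-(1+\eps)\Lambda t}\|v\|\le\|e^{-tL}v\|\le Ce^{-\lambda t/(1+\eps/2)}\|v\| .
\]
At the first of the two stated times, $\|e^{-a'tL}y(0)\|\ge C^{-1}q^{-(1-\eps^2)}r$. At the second, $\|e^{-atL}y(0)\|\le Cq^{-(1+\eps)/(1+\eps/2)}r$. Choose $q$ so large that these bounds are at least $2r/q$ and at most $r/(2q)$, respectively. Then choose $\beta$ so small that the right side of \eqref{duh} is at most $r/(2q)$ at both times. The claim follows because $R$ is nonincreasing.
\end{proof}

Fix these $q$ and $\beta$, and put $r_k=q^{-k}$ for $k\ge0$. Consider a measure
\begin{equation}\label{mu}
\mu=\eps\Leb+\nu,\qquad\nu\ge0,\quad\nu(\R)\le1 .
\end{equation}
Call $c$ {\em $k$-flat with slope $a$} if $a\ge\eps$ and $|\mu(I)-a|I||\le\beta ar_k$ for all intervals $I\subset B(c,2r_k)$. The next lemma bounds the effect of the non-flat points, summed over all scales, independently of $\nu$.

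\begin{lemma}\label{lemFlat}
Let $J_*=\beta^2/128$. For every $\mu$ of the form \eqref{mu}, there are Borel functions $J_k\ge0$ on $\R$ with the following properties.
\begin{itemize}
\item[(i)] $\sum_{k\ge0}\int J_k\le C$. If $\nu$ is supported on $E$, then $\sum_{j\ge k}\int J_j\le C|E^{4r_k}|^{1/2}$.
\item[(ii)] If $J_k(s)\le J_*$, then every $c\in B(s,r_k)$ is $k$-flat.
\item[(iii)] For every finite set $A$,
\[
r_k\int_A\frac{d\nu(c)}{\psi_\mu(c,r_{k+2})}\le C\int_{A^{r_k}}(1+J_k(s))\,ds .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Fix a power $N=q^h\ge\max\{32/\beta,16q^2\}$. Divide $Q=Q_k(s)=(s-4r_k,s+4r_k]$ into $N$ equal half-open cells $I_1,\dots,I_N$, numbered from left to right. Put
\[
\pi_i=\frac{\mu(I_i)}{\mu(Q)},\qquad J_k(s)=\frac1N\sum_{i=1}^N\log\frac1{N\pi_i}.
\]
This is the relative entropy of the uniform distribution with respect to $\pi$, so it is nonnegative.

(i) Let $f_k(s)=\nu(Q_k(s))/(8\eps r_k)$ and $\Phi_k=\int\log(1+f_k)$. Then $0\le\Phi_k\le\int f_k\le1/\eps$. Each cell has the form $I_i=Q_{k+h}(s+u_i)$, with $u_i$ independent of $s$, and
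\[
N\pi_i=\frac{1+f_{k+h}(s+u_i)}{1+f_k(s)} .
\]
Hence $\int J_k=\Phi_k-\Phi_{k+h}$, and
\[
\sum_{j\ge k}\int J_j\le\Phi_k+\dots+\Phi_{k+h-1}\le h/\eps .
\]
If $\nu$ is supported on $E$, then $f_j$ vanishes outside $E^{4r_k}$ for $j\ge k$. The inequality $\log(1+u)\le\sqrt u$ and the Cauchy--Schwarz inequality then give $\Phi_j\le(|E^{4r_k}|/\eps)^{1/2}$.

(ii) By Pinsker's inequality, $|\pi(S)-\#S/N|\le\sqrt{J_k(s)/2}$ for every set $S$ of indices. An interval $I\subset Q$ meets at most two cells without containing them. Therefore
\[
\Big|\frac{\mu(I)}{\mu(Q)}-\frac{|I|}{8r_k}\Big|\le\sqrt{J_*/2}+\frac2N\le\frac\beta8 .
\]
Since $B(c,2r_k)\subset Q$, the point $c$ is $k$-flat with slope $\mu(Q)/(8r_k)\ge\eps$.

(iii) The cells have length at most $r_{k+2}/2$. Let $I_i=(\alpha,\alpha']$ meet $B(s,r_k)$, so that $1<i<N$. For $c\in I_i$ we have $\mu[c,c+r_{k+2}]\ge\mu[c,\alpha']+\mu(I_{i+1})$. Moreover $\mu\{c\in I_i:\mu[c,\alpha']\le u\}\le u$, even if $\mu$ has atoms. Thus
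\[
\int_{I_i}\frac{d\mu(c)}{\mu[c,c+r_{k+2}]}\le\int_0^{\mu(I_i)}\frac{du}{u+\mu(I_{i+1})}=\log\frac{\pi_i+\pi_{i+1}}{\pi_{i+1}}\le\log\frac1{\pi_{i+1}} .
\]
The same bound holds for $[c-r_{k+2},c]$, with $\pi_{i-1}$ in place of $\pi_{i+1}$. Summing over $i$ and using $\nu\le\mu$, we get
\[
\int_{A\cap B(s,r_k)}\frac{d\nu(c)}{\psi_\mu(c,r_{k+2})}\le2N(J_k(s)+\log N).
\]
Integration over $s\in A^{r_k}$ proves (iii).
\end{proof}

\medskip\noindent{\em Lower bound.}
Let $g\in\mathcal M$ with $\mu_g[0,1]\le1$. Let $\underline\tau(c)$ be the infimum of $T$ over solutions with consensus value $c$ and $R(0)=\min\{c,1-c\}$. Such solutions exist and lie in $[0,1]^n$, so $\underline\tau\le\tau_g$. We prove that
\begin{equation}\label{lower}
\sup_{c\in E}\underline\tau(c)\ge\frac{(1-\eps)(1-2\eps)}{1+\eps}\,\frac{H(E)}{\Lambda}-C .
\end{equation}
In \eqref{mu}, let $\nu$ be the restriction of $\mu_g$ to $[0,1]$. Define
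\begin{align*}
G_k&=\{s\in E^{r_k/4}:\ 2r_k\le s\le1-2r_k,\ J_k(s)\le J_*\},\\
\phi_k(u)&=\int_{G_k\cap B(u,r_k/4)}\frac{ds}{\mu(B(s,r_k/4))}.
\end{align*}
Fubini's theorem gives $\int_{[0,1]}\phi_k\,d\mu=|G_k|$. By Lemmas \ref{lemEnt} and \ref{lemFlat}(i),
\begin{equation}\label{Gk}
\sum_k|G_k|\ge\sum_k\Big(|E^{r_k/4}\cap[0,1]|-4r_k-\frac1{J_*}\int J_k\Big)\ge\frac{H(E)}{\log q}-C .
\end{equation}

Fix $u\in[0,1]$, and let $c$ be a point of $E$ nearest to $u$. Suppose that $\phi_k(u)>0$. Then $|c-u|\le r_k/2$, and every $s\in G_k\cap B(u,r_k/4)$ satisfies $|c-s|\le3r_k/4$. It follows that $B(c,r_k)\subset[0,1]$ and that $c$ is $k$-flat, say with slope $a$. For all these $s$ we have $\mu(B(s,r_k/4))\ge(\frac12-\beta)ar_k$. Hence
\[
1/a\ge(1-2\eps)\phi_k(u).
\]
On $B(c,r_k)$ we have $\mu_g=\mu-\eps\Leb$, so Lemma \ref{lemCross} applies with $a'=a-\eps$. A solution with $R(0)=\min\{c,1-c\}\ge r_k$ and $T<\infty$ must pass from $R=r_k$ to $R=r_{k+1}$. These passages occupy disjoint time intervals for different $k$. Therefore
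\[
\sup_{E}\underline\tau\ge\underline\tau(c)\ge(1-\eps)(1-2\eps)\frac{\log q}{\Lambda}\sum_k\phi_k(u).
\]
Integrate over $u\in[0,1]$ with respect to $\mu$. Since $\mu[0,1]\le1+\eps$, inequality \eqref{Gk} gives \eqref{lower}. The argument includes the case $H(E)=\infty$.

\medskip\noindent{\em Upper bound.}
Let $H(E)<\infty$. We attach a continuous protocol to each $\nu\in\mathcal P(E)$, bound its settling time on average over $\nu$, and then apply Lemma \ref{lemKKM}.

\smallskip\noindent{\em Step 1: the protocols.}
For finitely supported $\nu\in\mathcal P(E)$ and $\mu$ as in \eqref{mu}, put $v_k(c)=r_k/\psi_\mu(c,r_{k+2})$. By Lemma \ref{lemFlat},
\[
\sum_{j\ge k}\int v_j\,d\nu\le C\sum_{j\ge k}|E^{r_j}|+C|E^{4r_k}|^{1/2}.
\]
The right side does not depend on $\nu$ and tends to zero as $k\to\infty$. So there are integers $0=k_0<k_1<k_2<\cdots$, independent of $\nu$, such that
\begin{equation}\label{tail}
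\sum_{k\ge k_i}\int v_k\,d\nu\le4^{-i}\qquad(i\ge1).
\end{equation}
Let $\sigma_i$ be the uniform probability measure on $B(0,r_{k_i+2})$, and let $\sigma=\sum_{i\ge1}2^{-i}\sigma_i$. For every $\nu\in\mathcal P(E)$ define
\[
g_\nu(s)=\eps s+(\nu*\sigma)(-\infty,s].
\]
Its Stieltjes measure is $\mu*\sigma$. The density of $\sigma$ is bounded outside every neighborhood of $0$, so $g_\nu$ has the regularity stated in the theorem.

\smallskip\noindent{\em Step 2: the average settling time.}
Let $\nu$ have finite support. Consider a solution for $g_\nu$ in $[0,1]^n$ with consensus value $c$. Let $\theta_k$ be the time it spends in $\{r_{k+1}<R\le r_k\}$, so that $T=\sum_{k\ge0}\theta_k$.

Suppose that $k_i\le k<k_{i+1}$, where $i\ge0$. Then $\sigma[0,r_{k+2}]\ge2^{-i-1}$. For $0\le u\le r_{k+2}$, the interval $[c-u,c-u+r_{k+1}]$ contains $[c,c+r_{k+2}]$. Together with the symmetric statement, this gives $\psi_{\mu*\sigma}(c,r_{k+1})\ge2^{-i-1}\psi_\mu(c,r_{k+2})$. By Lemma \ref{lemTest}(ii),
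\begin{equation}\label{crude}
\theta_k\le2^{i+1}Kv_k(c).
\end{equation}

Now suppose that $k<k_1$ and that $c$ is $k$-flat with slope $a$. Since $\sigma$ is supported in $B(0,r_k)$, the measure $\mu*\sigma$ satisfies the hypothesis of Lemma \ref{lemCross} on $B(c,r_k)$ with $a'=a$. Also $\mu(B(s,r_k))\le(2+\beta)ar_k$ for $s\in B(c,r_k)$. Hence
\begin{equation}\label{fine}
\theta_k\le\frac{(1+\eps)\log q}{\lambda a}\le\frac{(1+\eps)^2\log q}{\lambda}\int_{B(c,r_k)}\frac{ds}{\mu(B(s,r_k))}.
\end{equation}

Bound $\tau_{g_\nu}(c)$ by using \eqref{fine} where it applies and \eqref{crude} otherwise, and integrate with respect to $\nu$. There are three contributions.
\begin{enumerate}
\item {\em Flat points with $k<k_1$.} By Fubini's theorem,
\[
\int d\nu(c)\int_{B(c,r_k)}\frac{ds}{\mu(B(s,r_k))}=\int_{E^{r_k}}\frac{\nu(B(s,r_k))}{\mu(B(s,r_k))}\,ds\le|E^{r_k}| .
\]
By Lemma \ref{lemEnt}, the total is at most $(1+\eps)^2H(E)/\lambda+C$.
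\item {\em Non-flat points with $k<k_1$.} Let $A_k$ consist of the points of the support of $\nu$ that are not $k$-flat. By Lemma \ref{lemFlat}(ii), $J_k>J_*$ on $A_k^{r_k}$. Parts (iii) and (i) of that lemma give
\[
2K\sum_k\int_{A_k}v_k\,d\nu\le C\sum_k\int J_k\le C .
\]
\item {\em All points with $k\ge k_1$.} By \eqref{tail}, the total is at most $K\sum_{i\ge1}2^{i+1}4^{-i}=2K$.
\end{enumerate}
Thus every finitely supported $\nu\in\mathcal P(E)$ satisfies
\begin{equation}\label{avg}
\int\tau_{g_\nu}\,d\nu\le T_0:=(1+\eps)^2H(E)/\lambda+C .
\end{equation}

\smallskip\noindent{\em Step 3: a uniform bound.}
For $c\in E$, let $\mathcal C_c=\{\nu\in\mathcal P(E):\tau_{g_\nu}(c)\le T_0\}$. We check that this set is closed. Let $\nu_j\in\mathcal C_c$ converge weakly to $\nu$. The distribution function of $\sigma$ is uniformly continuous, so $g_{\nu_j}\to g_\nu$ uniformly on $[0,1]$.

Fix an initial value in $[0,1]^n$ with consensus value $c$. The solutions for $g_{\nu_j}$ are uniformly Lipschitz and equal $c\one$ at time $T_0$. A subsequence converges uniformly on $[0,T_0]$ to a solution for $g_\nu$, which also equals $c\one$ at time $T_0$. By Lemma \ref{lemBasic} it is the only solution from this initial value. So $\nu\in\mathcal C_c$.

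By \eqref{avg}, each finitely supported $\nu$ lies in $\mathcal C_c$ for some $c$ in its support. Lemma \ref{lemKKM} now gives a measure $\nu$ with $\tau_{g_\nu}\le T_0$ on all of $E$. Finally, $g=g_\nu/(1+\eps)$ satisfies $\mu_g[0,1]\le1$ and $\sup_E\tau_g\le(1+\eps)T_0$. \qed

\section{Proof of Theorem \ref{thmSets}}\label{appB}

(i) For each $r$, the function $c\mapsto\mu_g(B(c,r))$ is upper semicontinuous. By Fatou's lemma, $W_g$ is lower semicontinuous. So $E=\{c\in[0,1]:W_g(c)\le N\}$ is compact for every integer $N$. Suppose that it is nonempty, and take any strongly connected graph. By Lemma \ref{lemTest}(iii), $\tau_g$ is bounded on $E$. Multiplying $g$ by a constant shows that $T_L^*(E)<\infty$, so $H(E)<\infty$ by Theorem \ref{thmTime}. By translation, the same holds in every interval $[j,j+1]$. The union of these countably many sets is $F(g)$.

\medskip
(ii) If $F$ is empty, take $g(s)=s$. Otherwise, write $F$ as the union of a sequence of Beurling--Carleson sets, and remove from each one its predecessors. What remains is a relatively open subset of a totally disconnected compact set, so it is a countable disjoint union of compact sets. We may therefore assume that $F=\bigcup_jE_j$, where $E_1,E_2,\dots$ is a finite or infinite sequence of pairwise disjoint Beurling--Carleson sets.

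Map $E_j$ affinely into $(0,1)$, and apply Theorem \ref{thmTime} to one leader and one follower joined by an edge of weight one. Let $\tilde g$ be the resulting continuous function. If the leader is at $c$ and the follower starts at $1$ or at $0$, the settling times are
\[
\int_0^{1-c}\frac{dr}{\mu_{\tilde g}[c,c+r]}\qquad\text{and}\qquad\int_0^c\frac{dr}{\mu_{\tilde g}[c-r,c]} .
\]
So both integrals are finite on the image of $E_j$. Restrict $\mu_{\tilde g}$ to $[0,1]$, normalize it, and map it back. This gives a probability measure $\mu_j$ whose density $h_j$ is bounded outside every neighborhood of $E_j$, and which satisfies $\int_0^1dr/\psi_{\mu_j}(c,r)<\infty$ for $c\in E_j$.

We define $g$, up to an additive constant, by
\[
\mu_g=\Leb+\sum_jb_j\mu_j,
\]
where the weights $b_j>0$ are chosen inductively. Put $b_0=\delta_1=1$ and
\[
\delta_j=\min\Big\{1,\tfrac13\dist\Big(E_j,\bigcup_{i<j}E_i\Big)\Big\}\qquad(j\ge2).
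\]
The function $1+\sum_{1\le i<j}b_ih_i$ is bounded on $E_j^{2\delta_j}$ by some number $a_j$. Choose $b_j$ so small that
\begin{gather}
b_j\le b_{j-1}/2,\qquad\int_0^{\delta_j}\frac{dr}{2a_jr+2b_j}\ge j,\label{c1}\\
b_j\le2^{-j}\delta_j,\qquad b_jh_j\le2^{-j}\ \text{ outside }E_j^{\delta_j/2}.\label{c2}
\end{gather}
Then $g$ is continuous and $\mu_g\ge\Leb$. Since $\mu_g\ge b_j\mu_j$, condition \eqref{oneside} holds, and hence $F\subset F(g)$.

Let $c\notin F$. We show that $W_g(c)=\infty$ by considering two cases.
\begin{enumerate}
\item {\em The point $c$ lies in $E_j^{\delta_j}$ for infinitely many $j$.} For such $j$ and $r\le\delta_j$,
\[
\mu_g(B(c,r))\le2a_jr+\sum_{i\ge j}b_i\le2a_jr+2b_j .
\]
By \eqref{c1}, $W_g(c)\ge j$. Hence $W_g(c)=\infty$.
\item {\em The point $c$ lies in $E_j^{\delta_j}$ for only finitely many $j$.} The corresponding densities $h_j$ are bounded near $c$, since $c\notin E_j$. For every other $j$ we have $b_j\mu_j(B(c,r))\le2^{1-j}r$. This follows from the second condition in \eqref{c2} when $r\le\delta_j/2$, and from the first when $r>\delta_j/2$. Thus $\mu_g(B(c,r))=O(r)$ as $r\to0$, and $W_g(c)=\infty$.
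\end{enumerate}
Therefore $F(g)=F$. The last assertion of the theorem follows from Lemma \ref{lemTest}(i) for $c\notin F$, and from \eqref{oneside} and Lemma \ref{lemTest}(ii) for $c\in F$. \qed

\end{document}
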